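# An almost linear time method for large scale fused Lasso on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression coefficients are often linked by a network, and the generalized fused Lasso uses the network by penalizing the difference across each edge. With an identity design this is a flow problem, solvable in almost linear time. With a dense design, however, the known methods for general graphs pass over the design matrix many times. We give a randomized algorithm for $n$ observations, any separable convex loss, and any graph with $m$ vertices and edges. It uses $\tilde O(n)$ minimum cost flow computations and $\tilde O(nm+n^{7/3}m^{2/3})$ other operations, with polylogarithmic dependence on the accuracy and no condition number. On every sparse graph with $p\ge n^4$ vertices, the total is almost linear in the size $np$ of the design. The same method solves minimum cost flow with $n$ dense side constraints in almost linear time on every graph with $m\ge n^4$ edges. It is a cutting plane method that moves slowly and works on randomly rounded data. A short Bregman iteration undoes the rounding in the few places where it matters.

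## 1 Introduction

Penalized regression is often applied to data with far more variables than observations, where the variables are related through a known graph. The fused Lasso [1] takes this graph into account. Given predictors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, the rows of a matrix $X$, it minimizes

$$\Phi(\beta)=\sum_{i=1}^n\ell_i(\mathbf x_i^T\beta)+\lambda_1\|\beta\|_1+\lambda_2\|L\beta\|_1,\tag{1}$$

where $L\beta$ lists the weighted differences of $\beta$ across the edges. The loss is $\ell_i(t)=\frac12(y_i-t)^2$ for regression and $(1-y_it)_+$ for the support vector classifier. The graph is a chain for mass spectra, a three-dimensional grid for brain images, and irregular for gene networks. We write $m$ for its number of vertices plus edges.

Ye and Xie [2] applied the split Bregman method to (1). They proved convergence and observed running times roughly proportional to $n$ and to $p$. This raises the question of whether large $p$, small $n$ problems can always be solved in about the time needed to read $X$. The known analyses do not settle it. Iteration bounds for split Bregman [3] and for proximal gradient methods [4] are polynomial in the inverse accuracy or in a condition number. Path algorithms [5] can take exponentially many steps even for the Lasso [6].

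Each half of the problem is understood on its own. When $X=I$, problem (1) is dual to a convex cost flow problem and takes time $m^{1+o(1)}$ [7, 8]. When the graph has no edges and the loss is piecewise linear, interior point methods take time $\tilde O(np+n^{5/2})$ [9, 10].

The two results do not combine directly. Interior point data structures extend to small treewidth [11, 12, 13], but a dense design raises the treewidth to about $n$. On a general graph, (1) contains the minimum cut problem already for $n=1$. One can instead dualize the $n$ dense terms and use a cutting plane method [14, 15, 16]. This takes $\tilde O(n)$ flow computations, but each comes with products by $X$ and $X^T$, and these cost $n^2p$ in total. The same bottleneck occurs in the Lagrangian relaxation of network flows with side constraints.

In this paper we remove that bottleneck. We still make $\tilde O(n)$ flow computations, but for $m\ge n^4$ each iteration does, on average, only about $1/n$ of the work of a full product. The main difficulty is that such an iteration makes much less progress than the error caused by its approximate data. We construct a rounded objective in which this error is nearly the same at all points, so that it cancels in comparisons.

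Several ingredients are borrowed. Randomly shifted grids were used for lazy updates by Kalai and Vempala [17], and detecting changes by sketches over dyadic time intervals comes from [9, 11]. Probing between the current point and a cutting plane query resembles in-out separation [18]. Our final averaging is an accuracy certificate in the sense of [19]. Our Bregman iteration is a concave-convex procedure [20], analyzed by relative smoothness [21]. Reducing separable convex programs to linear ones goes back at least to [22], and preconditioning by oblivious routing to [23].

Section 2 derives the algorithm and applies it to the fused Lasso and to flows with side constraints. Section 3 compares running time bounds, and Section 4 discusses what remains open. Longer proofs are in the Appendix.

## 2 Algorithms

### 2.1 A network problem with $n$ dense terms

It is convenient to treat a wider problem than (1). Let $B$ be the edge-vertex incidence matrix of a directed multigraph with $m$ edges. Its *cut space* $\operatorname{range}B$ and its *cycle space* $\ker B^T$ are orthogonal complements, and we call either one a *network space*. For a network space $\mathcal S$ and $A\in\mathbb R^{m\times n}$ with $1\le n\le m$, consider

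$$\min_{f\in\mathcal S}\ \sum_{j=1}^mH_j(f_j)+\sum_{i=1}^nH_{m+i}\big((A^Tf)_i\big).\tag{2}$$

We are given $U\ge2$ and $0<\epsilon\le1/2$. The entries of $A$ and of some minimizer are at most $U$ in absolute value. Each $H_j:\mathbb R\to\mathbb R$ is convex, can be evaluated at unit cost, and satisfies $|H_j(t)|\le U(1+t^2)$.

The notation $\tilde O$ hides powers of $\log(mU/\epsilon)$. A number is *moderate* if its absolute value is at most a fixed power of $mU/\epsilon$, and a vector or matrix is moderate if its entries are. "With high probability" means with failure probability below any prescribed inverse power of $mU/\epsilon$. We count operations on real numbers, including square roots, logarithms, random draws and the rounding of moderate numbers.

A *flow computation* is the exact solution, with optimal potentials, of a minimum cost flow problem with $\tilde O(m)$ edges and moderate integer data. It takes $\tilde O(m^{1+o(1)})$ operations [7, 8]. The potentials come from one shortest path computation in the residual graph [24].

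The orthogonal complement of $\{(f,A^Tf):f\in\mathcal S\}$ is $\{(g+Ax,-x):g\in\mathcal S^\perp,\ x\in\mathbb R^n\}$. Appending a zero coordinate preserves a network space: add a pendant edge for a cycle space, or a loop for a cut space. After renaming, the dual of (2) therefore minimizes a separable convex function over

$$\mathcal W=\mathcal M+\operatorname{range}A,\tag{3}$$

where $\mathcal M$ is a network space of the type opposite to $\mathcal S$. We call (3) *admissible* if $A$ is moderate and $\|x\|_2$ is at most a moderate multiple of $\operatorname{dist}(Ax,\mathcal M)$. This holds here because of the block $-x$.

**Proposition 1.** *Let $\mathcal W$ be admissible. Let $H$ be separable and convex, with each $|H_j(t)|/(1+t^2)$ moderately bounded and with a moderate minimizer on $\mathcal W$. A point of $\mathcal W$ whose value is within $\epsilon$ of the minimum can be found as follows.*

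*(a) If $\mathcal W=\mathcal M$, it takes $\tilde O(1)$ flow computations and $\tilde O(m)$ other operations.*

*(b) In general, it takes $\tilde O(nm)$ operations and the solution, to inverse moderate accuracy, of $\tilde O(1)$ linear programs*

$$\min\{c^Tw:\ w\in\mathcal W',\ 0\le w\le h\},\qquad h/2\in\mathcal W'.\tag{4}$$

*Here $c$, $h$ and $1/h$ are moderate. The space $\mathcal W'$ is admissible and of the same type as $\mathcal W$, with $\tilde O(m)$ coordinates and $n+1$ dense columns.*

### 2.2 The outer iteration

From here through Theorem 1, the symbols $m,n,\mathcal W,\mathcal M,A$ refer to (4). Products, quotients and scalar functions of vectors are taken entrywise. Put $N=2m$, let $s(w)=(w,h-w)\in\mathbb R^N$ be the vector of slacks, and fix an optimal solution $w^*$.

The algorithm runs in phases. A phase starts from $w\in\mathcal W$ and $\mu>0$ with

$$s(w)>0,\qquad c^T(w-w^*)\le50N\mu,\qquad\sum_{i=1}^N\frac{s_i(w^*)}{s_i(w)}\le300N,\tag{5}$$

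and restores (5) with $\mu/2$ in place of $\mu$. Within the phase, put

$$S\Delta=\big(\Delta/w,\ -\Delta/(h-w)\big),\qquad q=(cw/\mu,\ 0).$$

We describe a point $w'$ by its *relative slacks* $r=s(w')/s(w)=\mathbf 1+S(w'-w)$, so that $q^T(r-\mathbf 1)=c^T(w'-w)/\mu$. Let $r^*$ correspond to $w^*$, and define $x^*$ by $w^*-w-Ax^*\in\mathcal M$.

By (5), $\|S(w^*-w)\|_1\le301N$. The dense part $SAx^*$ may still be huge, because an element of $\mathcal M$ can cancel it. We remove this cancellation by rerouting the columns of $A$.

**Proposition 2.** *Let $s(w)$ and $1/s(w)$ be moderate. There is a random moderate matrix $P$ with $P\mathcal M=0$ such that, for every $\Delta$,*

$$P\Delta-\Delta\in\mathcal M,\qquad\mathbb E\|SP\Delta\|_1\le\alpha\|S\Delta\|_1 .$$

*Drawing $P$, or applying it to a vector, takes $\tilde O(\alpha m)$ operations. If $\mathcal M$ is a cycle space, then $\alpha=\tilde O(1)$. If it is a cut space and $U/\epsilon\le m^{O(1)}$, then $\alpha=m^{o(1)}$.*

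Set $Z=SPA$ and $\mathcal U=S\mathcal M$. The points of $\mathcal W$ now correspond to $r=\mathbf 1+Zx+u$ with $x\in\mathbb R^n$ and $u\in\mathcal U$. Since $Zx^*=SP(w^*-w)$, Markov's inequality gives

$$\|Zx^*\|_1\le\Lambda\tag{6}$$

with failure probability at most $301\alpha N/\Lambda$. We take $\Lambda=\tilde O(\alpha N)$, with $\Lambda\ge N$, large enough for a union bound over all phases.

Next we replace the constraint $r\ge0$ by a penalty. Fix

$$\gamma=\max\{1/n,\ (n/N)^{1/3}\},\qquad\tau=1/\gamma,\qquad\eta=1/50,\qquad K=250N,$$

so that $\gamma\le1$ and $\gamma^3N\ge n$. Let

$$\phi(t)=\tfrac12(4-t)_+^2+\tfrac{\tau}{\eta}(-t)_+^2+\tfrac{K}{2\eta}(-\eta-t)_+^2 .$$

The first term rewards the growth of slacks, and the other two resist negative slacks. For $d\in\mathbb R^N$, which stands for $\mathbf 1+Zx$, the network subproblem is

$$\min_{u\in\mathcal U,\ v\ge0}\ q^Tu+Kv+\sum_i\phi(d_i+u_i+v).\tag{7}$$

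Put $\psi(a)=\sup_t(-at-\phi(t))$ and $\Psi(\nu)=\sum_i\psi(\nu_i)$. The dual solution of (7) is

$$\nu(d)=\arg\min_{\nu\in\mathcal C}\ d^T\nu+\Psi(\nu),\qquad\mathcal C=\{\nu\ge0:\ \nu-q\perp\mathcal U,\ \mathbf 1^T\nu\le K\}.$$

The scalar $v$ serves only to impose the bound $\mathbf 1^T\nu\le K$.

### 2.3 The rounded objective and its Bregman iteration

We first fix a search region. The Lewis weight algorithm of [25] takes $\tilde O(nN+n^3)$ operations. With high probability it returns numbers $\sigma_i$ with $\sum_i\sigma_i=O(n)$ and a matrix $\tilde Z$ with $\tilde O(n)$ rows such that, for all $x$,

$$|(Zx)_i|\le\sigma_i\|Zx\|_1,\qquad\tfrac12\|Zx\|_1\le\|\tilde Zx\|_1\le\|Zx\|_1 .\tag{8}$$

Let $Q=\{x:\|\tilde Zx\|_1\le\Lambda\}$, which contains $x^*$ by (6). Admissibility makes the outer radius and the inverse inner radius of $Q$ moderate. Our iterates lie on the grid $\Gamma=\delta\mathbb Z^n\cap2Q$, where $1/\delta$ is a sufficiently large moderate number. Thus $\log|\Gamma|=\tilde O(n)$.

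We will move by a fraction $\gamma$ of the size of $Q$ at a time, so that a rounded copy of $Zx$ changes in few entries. Choose $\kappa\le\eta/6$ sufficiently small, with $1/\kappa=\tilde O(1)$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,\kappa)$, once per phase. Let $\bar d_i(x)$ be $1+(Zx)_i$ rounded up to $\xi_i+\kappa\mathbb Z$, and let

$$e(x)=\bar d(x)-\mathbf 1-Zx .$$

For each fixed $x$, the error $e(x)$ is uniform on $[0,\kappa)^N$.

A step should lower the objective by $\gamma N$, while rounding can change it by much more. Since the law of $e(x)$ does not depend on $x$, only the fluctuations matter. They are small unless some multiplier $\nu_i$ is large. We therefore build an objective in which rounding has bounded influence on each multiplier. Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(a)=\min\{1,(2-a/\tau)_+\}$, and put

$$\mathcal L(x,e,\nu)=(q-\nu)^TZx-\sum_i\big(\nu_i+\psi(\nu_i)+e_i\chi(\nu_i)\big),\qquad V(x,e)=\max_{\nu\in\mathcal C}\mathcal L(x,e,\nu).$$

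We evaluate $V(x,e(x))$ by linearizing $\chi$ at the previous multiplier:

$$\nu^0=0,\qquad d^k=\mathbf 1+Zx+e(x)\,\chi'(\nu^k),\qquad\nu^{k+1}=\nu(d^k).\tag{9}$$

If $\nu_i^k\le\tau$, then $d_i^k=\bar d_i(x)$. So a step of (9) needs at most $K/\tau=250\gamma N$ exact entries of $Zx$. Each step halves a Bregman distance to the maximizer, which gives the first of the following three propositions.

**Proposition 3.** *Given $x\in\Gamma$, $\bar d(x)$ and $Z^Tq$, iteration (9) uses $\tilde O(1)$ flow computations and $\tilde O(\gamma Nn)$ other operations. It returns $u\in\mathcal U$, $v\ge0$, a number $\hat V(x)$, and a vector $\hat\nu\ge0$ within any prescribed inverse moderate distance of some $\nu\in\mathcal C$. The number $\hat V(x)$ is within $1/2$ of both $V(x,e(x))$ and $\mathcal L(x,e(x),\nu)$. With $r=\mathbf 1+Zx+u$, for all $i$,*

$$r_i\ge-3\eta-v,\qquad\nu_i\ge4-\eta-v-r_i,\qquad\nu^Tr+Kv\le5N.\tag{10}$$

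**Proposition 4.** *With high probability, $|V(x,e(x'))-V(x,e(x))|\le\gamma N$ for all $x,x'\in\Gamma$.*

**Proposition 5.** *Let $x^0=0,x^1,\dots,x^T\in\Gamma$ be revealed one at a time, with $T=\tilde O(n)$ and $\|Z(x^t-x^{t-1})\|_1\le16\gamma\Lambda$. The points may depend on $\xi$ and on earlier outputs. With high probability, all the vectors $\bar d(x^t)$ can be computed exactly and online in $\tilde O(\gamma\Lambda n^2)$ operations.*

### 2.4 The complete algorithm

The gradient of $\mathcal L$ in $x$ is $g=Z^T(q-\nu)$, and we estimate it by sampling rows $Z_i$. Let $\Theta$ be a large constant times $(\Lambda/N)^2\log(mU/\epsilon)$. Put $\pi_i=1$ if $\hat\nu_i>\tau$, and $\pi_i=\min\{1,\Theta\tau^2\sigma_i\}$ otherwise. Draw a fresh set $I$ containing each $i$ independently with probability $\pi_i$, and let

$$\hat g=Z^Tq-\sum_{i\in I}\frac{\hat\nu_i}{\pi_i}Z_i^T .\tag{11}$$

We use Vaidya's cutting plane method [14] in the following form. It is given a moderate box in $\mathbb R^n$ and an inverse moderate radius. It makes $\tilde O(n)$ queries $z$, each answered adaptively by a nonzero vector $g$. At the end, the points $y$ of the box satisfying all the inequalities $g^T(y-z)\le0$ contain no ball of the given radius. The randomized versions in [15, 16] achieve this in $\tilde O(n^3)$ operations.

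**Algorithm 1** (Rounded cutting plane method for (4)).

Initialize $w=h/2$ and $\mu=1+\|c\|_\infty\|h\|_\infty$.

**repeat**

1. Draw $P$ and $\xi$. Form $Z$, $Z^Tq$, $\sigma$ and $\tilde Z$. Set $x=0$ and compute $\hat V(x)$.
2. Run the cutting plane method on a box containing $Q$. Answer a query $z\notin Q$ with $\tilde Z^T\operatorname{sgn}(\tilde Zz)$. Answer the $j$th query $z_j\in Q$ as follows.
   - (a) Let $x'$ be the point of $\delta\mathbb Z^n$ nearest to $x+\gamma(z_j-x)$. Compute $\bar d(x')$ by Proposition 5, and apply Proposition 3 at $x'$.
   - (b) If $\hat V(x')\le\hat V(x)-\gamma N$, set $x=x'$ and return to (a).
   - (c) Otherwise record $x_j=x'$ and the outputs $u_j,v_j,\hat\nu_j$. Answer with $\hat g_j$ from (11), ending step 2 if $\hat g_j=0$.
3. Find $a_j\ge0$ with $\sum_ja_j=1$ and $\max_{y\in Q}\sum_ja_j\hat g_j^T(z_j-y)\le2N$.
4. Put $\bar r=\mathbf 1+Z\sum_ja_jx_j+\sum_ja_ju_j$. Replace $w$ by the point with relative slacks $(\mathbf 1+3\bar r)/4$, and halve $\mu$.

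**until** $50N\mu\le\epsilon$.

The next theorem gives the guarantee for Algorithm 1. Combining it with Proposition 1 and duality gives Theorem 2, our main result. Both are proved in the Appendix.

**Theorem 1.** *Let $1/\zeta=\tilde O(1)$. With probability at least $1-\zeta$, Algorithm 1 returns a feasible point of (4) whose cost is within $\epsilon$ of the minimum. It uses $\tilde O(n)$ flow computations and $\tilde O\big(\alpha^2(nm+n^{7/3}m^{2/3})\big)$ other operations.*

**Theorem 2.** *With probability at least $0.9$, one can find a vector within Euclidean distance $\epsilon$ of an $\epsilon$-optimal solution of (2). If $\mathcal S$ is a cut space, this takes $\tilde O(n)$ flow computations and*

$$\tilde O\big(nm+n^{7/3}m^{2/3}\big)$$

*other operations. If $\mathcal S$ is a cycle space and $U/\epsilon\le m^{O(1)}$, the same holds with the second bound multiplied by $m^{o(1)}$.*

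### 2.5 The fused Lasso and the fused Lasso support vector classifier

**Corollary 1.** *Let $n\le m$. Suppose that $\lambda_1,\lambda_2$ and the entries of $X$, of $L$ and of some minimizer of (1) are at most $U$ in absolute value. Let each $\ell_i$ be convex, with $|\ell_i(t)|\le U(1+t^2)$. With probability at least $0.9$, a vector $\beta$ with $\Phi(\beta)\le\min\Phi+\epsilon$ can be found in*

$$\tilde O\big(nm^{1+o(1)}+n^{7/3}m^{2/3}\big)$$

*operations. If $m=p^{1+o(1)}$ and $p\ge n^4$, this is $\tilde O\big((np)^{1+o(1)}\big)$.*

*Proof.* Join a new vertex to all $p$ vertices. The cut space of the enlarged graph consists of the vectors $\beta$ followed by their edge differences. So (1) is an instance of (2), with $A$ equal to $X^T$ followed by zero rows. Apply Theorem 2 with a smaller inverse moderate tolerance and read off the first $p$ coordinates. This suffices because $\Phi$ has a moderate Lipschitz constant near its moderate points. ∎

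For nonnegative losses and $\lambda_1\ge1/U$, the minimizer is automatically moderate, since $\lambda_1\|\beta^*\|_1\le\Phi(0)$. An intercept is an unpenalized isolated vertex with a constant column, so the support vector classifier is covered as well. Repeating the algorithm and keeping the best output reduces the failure probability geometrically.

### 2.6 Minimum cost flow with side constraints

**Corollary 2.** *Consider a feasible program*

$$\min\{c^Tf:\ B^Tf=b,\ 0\le f\le h,\ Cf\le d\}$$

*on any graph with $m$ edges, where $C$ has $n\le m$ rows. Let all data be at most $U$ in absolute value, with $U/\epsilon\le m^{O(1)}$. With probability at least $0.9$, one can find $f$ that costs at most $\mathrm{OPT}+\epsilon$ and violates no constraint by more than $\epsilon$, in $(nm+n^{7/3}m^{2/3})\,m^{o(1)}$ operations. For $m\ge n^4$ this is almost linear in the size of $C$.*

*Proof.* Subtract a solution of $B^Tf=b$ supported on a spanning forest, so that the variable ranges over the cycle space. Replace the inequalities by $M$ times their total violation. This gives an instance of (2) whose minimum is at most $\mathrm{OPT}\le mU^2$. A flow with total violation $t$ has penalized cost at least $-mU^2+(M-U)t$. For a large moderate $M$, every nearly optimal point therefore has $t\le\epsilon/2$. Apply Theorem 2 with a smaller inverse moderate tolerance. ∎

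## 3 Comparison with existing methods

Our results are worst-case bounds, and we report no time trials. Table 1 lists the high-accuracy bounds known to us for (1). It takes a piecewise linear loss so that linear programming solvers apply.

**Table 1.** Running times for $m=O(p)$ and $p\ge n^2$, omitting logarithms and factors $p^{o(1)}$.

| Method | Graphs | Time |
|---|---|---|
| General linear programming [26] | all | at least $p^2$ |
| Cutting planes with a flow solver [7, 16] | all | $n^2p$ |
| Small treewidth solvers [11, 12, 13] | chains and trees | $n^cp$ with $c\ge3/2$ |
| Tall dense programs [9, 10] | no edges | $np$ |
| Corollary 1 | all | $np+n^{7/3}p^{2/3}$ |

The exponent $c$ depends on the matrix multiplication exponent. The gain over cutting planes is a factor $\min\{n,(p/n)^{1/3}\}$. For $p\ge n^4$, the bound for an arbitrary sparse graph matches the bound for no graph at all.

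## 4 Discussion

The generalized fused Lasso couples a dense matrix with a network, and each of these alone was known to be tractable in almost linear time. We have shown that the coupled problem is too, on every sparse graph, when $p$ is large enough relative to $n$. The linear scaling observed in [2] is thus attainable in the worst case, for every design.

Three questions remain. We do not know whether the threshold $p\ge n^4$ can be lowered. On dense graphs, Corollary 1 costs about $nm$, whereas the input has size $np+m$. Finally, Algorithm 1 uses the graph only through Propositions 1(a) and 2, so it applies to any penalty matrix for which they have analogues, but we have no such analogue for an arbitrary $L$.

We do not claim that the algorithm is faster than split Bregman in practice. Its hidden factors are large, and we have analyzed it in exact arithmetic.

## Appendix

We call an error *negligible* if it can be made smaller than any prescribed inverse moderate number by refining a grid or a tolerance. This costs only a factor $\tilde O(1)$.

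Within a phase, $r^*$ minimizes $q^Tr$ over $r\in\mathbf 1+S\mathcal W$, $r\ge0$. Linear programming duality and (5) give a vector $\nu^\circ\ge0$ with

$$q-\nu^\circ\perp\operatorname{range}Z+\mathcal U,\qquad\nu^{\circ T}r^*=0,\qquad\mathbf 1^T\nu^\circ=q^T(\mathbf 1-r^*)\le50N.\tag{12}$$

In particular, $\nu^\circ\in\mathcal C$.

### A.1 Convergence analysis of Algorithm 1

**Proof of Theorem 1.** The initial point satisfies (5), since $s(w^*)\le2s(h/2)$. Consider a phase that starts with (5), and assume (6), (8) and the events of Propositions 4 and 5.

*The probes.* Let $\|\cdot\|_Q$ be the norm with unit ball $Q$, and take $\delta$ so small that rounding moves a point by at most $\gamma$ in this norm. If $\|x\|_Q\le2$, then $\|x'\|_Q\le2(1-\gamma)+\gamma+\gamma=2$ and $\|x'-x\|_Q\le4\gamma$. So every probe $x'$ lies in $\Gamma$, and consecutive probes are at most $8\gamma$ apart. By (8), $\|Zy\|_1\le2\Lambda\|y\|_Q$, so the step bound of Proposition 5 holds.

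We have $V(0,e)\le N\phi(1)=4.5N$. Since $-\phi'(-2\eta)>K$, we also have $\psi(a)\le2\eta a$ for $0\le a\le K$. Hence, by (12),

$$V(x,e)\ge\mathcal L(x,e,\nu^\circ)\ge-(1+3\eta)\,50N=-53N .$$

Step (b) therefore succeeds at most $60/\gamma\le60n$ times. Step (c) occurs at most once per query, so there are $\tilde O(n)$ probes.

*A failed probe gives a cut.* Suppose that step (c) is reached. Let $\nu_j\in\mathcal C$ be the vector from Proposition 3, and put $g_j=Z^T(q-\nu_j)$ and $e'=e(x_j)$. The function $\mathcal L$ is affine in $x$, so Propositions 3 and 4 give

$$\begin{aligned}g_j^T(x_j-x)&=\mathcal L(x_j,e',\nu_j)-\mathcal L(x,e',\nu_j)\\&\ge\hat V(x_j)-\tfrac12-V(x,e')\\&\ge\hat V(x_j)-\hat V(x)-1-\gamma N\ \ge\ -3\gamma N .\end{aligned}$$

Up to a negligible error, $x_j-z_j=-\frac{1-\gamma}{\gamma}(x_j-x)$. Therefore

$$g_j^T(x_j-z_j)\le4N.\tag{13}$$

*The sampled gradients.* The vector $t=Z(z_j-x^*)$ is fixed before $I$ is drawn, and $\|t\|_1\le4\Lambda$. By (8), each random term $\hat\nu_it_i/\pi_i$ with $\pi_i<1$ is at most $4\Lambda/\Theta$ in absolute value. Their total variance is at most $\sum_it_i^2/(\Theta\sigma_i)\le16\Lambda^2/\Theta$. Bernstein's inequality gives, with high probability,

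$$|(\hat g_j-g_j)^T(z_j-x^*)|\le2N.\tag{14}$$

By (8), $\hat g_j$ is moderate. Since $\tau^2n\le\gamma N$, we have $|I|=\tilde O(\alpha^2\gamma N)$ with high probability.

*The weights in step 3.* Suppose that some $y\in Q$ had $\hat g_j^T(z_j-y)\ge N$ for every $j$. For an inverse moderate $\theta$, the set $(1-\theta)y+\theta Q$ would then satisfy all the cuts, including those for queries outside $Q$. This set contains a ball of inverse moderate radius, which the cutting plane method excludes.

The minimax theorem now gives convex weights with $\max_{y\in Q}\sum_ja_j\hat g_j^T(z_j-y)\le N$. Finding them amounts to minimizing $\sum_ja_j\hat g_j^Tz_j+\Lambda\|b\|_\infty$ subject to $\tilde Z^Tb=\sum_ja_j\hat g_j$. This linear program has $\tilde O(n)$ variables and constraints and moderate data. It can be solved with negligible error in $\tilde O(n^3)$ operations [26], so step 3 can be carried out. Taking $y=x^*$ and using (13) and (14), we get

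$$\sum_ja_jg_j^T(x_j-x^*)\le10N.\tag{15}$$

*Restoring (5).* Put $r_j=\mathbf 1+Zx_j+u_j$, and let $\bar\nu,\bar v$ be the averages of $\nu_j,v_j$ with weights $a_j$. Because $q-\nu_j\perp\mathcal U$, we have $g_j^T(x_j-x^*)=(q-\nu_j)^T(r_j-r^*)$. The last inequality in (10), together with (15), gives

$$q^T(\bar r-r^*)+\bar\nu^Tr^*+K\bar v\le15N.\tag{16}$$

By (10) and (12), $q^T(\bar r-r^*)=\nu^{\circ T}\bar r\ge-3N-50N\bar v$. Hence $\bar\nu^Tr^*+200N\bar v\le18N$. Both terms are nonnegative, so

$$\bar\nu^Tr^*\le18N,\qquad\bar v\le0.09 .$$

Let $r^+=(\mathbf 1+3\bar r)/4$. By (10), $\bar r_i\ge-0.15$, so $r_i^+\ge1/8$. By (12) and (16),

$$q^T(r^+-r^*)\le(50N+45N)/4\le25N .$$

These are the first two conditions of (5) for $\mu/2$. For the third, if $r_i^+<2$, then $\bar r_i<7/3$, and (10) gives $\bar\nu_i\ge4-0.11-7/3>1$. Splitting the sum according to whether $r_i^+\ge2$, we obtain

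$$\sum_i\frac{r_i^*}{r_i^+}\le\frac12\sum_ir_i^*+8\,\bar\nu^Tr^*\le150N+144N\le300N .$$

*The cost.* There are $O(\log(mU/\epsilon))$ phases. In each, no slack shrinks by more than a factor $8$, so $1/s(w)$ stays moderate. A phase uses $\tilde O(n)$ flow computations and $\tilde O(\alpha^2\gamma Nn^2+n^3)$ other operations. Finally,

$$\gamma Nn^2=\max\{nN,\ n^{7/3}N^{2/3}\}\ge n^3 .$$

A union bound over the phases completes the proof. ∎

### A.2 Recovering a primal solution

**Proof of Theorem 2.** Write (2) as the minimization of $H(y)=\sum_jH_j(y_j)$ over $\mathcal Y=\{(f,A^Tf):f\in\mathcal S\}$. Let $R$ be a moderate bound on the Euclidean norm of a minimizer. Put $\theta=\epsilon/R^2$ and $F=H+\frac\theta2\|\cdot\|_2^2$. The minimizer $y_\theta$ of $F$ on $\mathcal Y$ has norm at most $R$ and is $\epsilon$-optimal for $H$.

By optimality, there is $w_\theta\in\partial F(y_\theta)\cap\mathcal Y^\perp$. It is moderate by convexity and the growth bound. The conjugate $F^*$ is separable and has a $1/\theta$-Lipschitz gradient. Since $\nabla F^*(w_\theta)=y_\theta\in\mathcal Y$, the point $w_\theta$ minimizes $F^*$ on $\mathcal Y^\perp$, and every $w\in\mathcal Y^\perp$ satisfies

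$$\|\nabla F^*(w)-y_\theta\|_2^2\le\tfrac2\theta\big(F^*(w)-F^*(w_\theta)\big).$$

The coordinate functions of $F^*$ satisfy the growth condition of Proposition 1. One-dimensional search evaluates them and their derivatives with negligible error in $\tilde O(1)$ operations. Minimize $F^*$ on $\mathcal Y^\perp$ to accuracy $\theta\epsilon^2/8$ by Proposition 1(b) and Theorem 1, and return the first $m$ coordinates of $\nabla F^*(w)$. When $\mathcal S$ is a cut space, $\mathcal M$ is a cycle space, and conversely. Proposition 2 gives the two stated bounds. ∎

### A.3 Updates in Algorithm 1

#### A.3.1 Proof of Proposition 3

*Solving (7).* Let $d$ be moderate and write $\tilde r=d+u+v\mathbf 1$. By (12), the objective of (7) equals

$$\nu^{\circ T}(\tilde r-d)+(K-\mathbf 1^T\nu^\circ)v+\sum_i\phi(\tilde r_i).$$

Since $\phi(t)\ge\frac12(-t)_+^2$, both $v$ and the negative part of $\tilde r$ are moderate on a moderate sublevel set. Then so is the negative part of $u$. The coordinates of $u\in S\mathcal M$ come in pairs with opposite signs and moderate ratio, so $u$ itself is moderate. For fixed $v$, Proposition 1(a) applies. Ternary search over $v$ then solves (7) with negligible error, using $\tilde O(1)$ flow computations.

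At an exact minimizer, the optimality conditions say that $\nu=-\phi'(\tilde r)$ lies in $\mathcal C$ and that $(K-\mathbf 1^T\nu)v=0$. Hence $\nu=\nu(d)$. For any other feasible pair $(u',v')$, the excess objective is

$$\sum_i\big[\phi(\tilde r_i')-\phi(\tilde r_i)-\phi'(\tilde r_i)(\tilde r_i'-\tilde r_i)\big]+(K-\mathbf 1^T\nu)v' .$$

The sum is at least $\|\hat\nu-\nu\|_2^2/(2\sup\phi'')$, where $\hat\nu=-\phi'(\tilde r')$. For the computed pair, both $\hat\nu-\nu(d)$ and $(K-\mathbf 1^T\nu(d))v'$ are therefore negligible.

*Convergence of (9).* Put $E(\nu)=\sum_ie_i(x)\chi(\nu_i)$ and

$$J(\nu)=\nu^T(\mathbf 1+Zx)+\Psi(\nu)+E(\nu),$$

so that $\mathcal L=q^TZx-J$. On $[0,\infty)$, the function $\psi$ is continuously differentiable, with $\psi(0)=0$ and $\psi'(0)=-4$. Away from its breakpoints, $\psi''(a)=1/\phi''(t)\le1$, where $a=-\phi'(t)$. If $a\le2\tau$, then $t\ge-\eta$, so

$$\psi''(a)\ge\frac1{1+2\tau/\eta}\ge\frac{\eta}{3\tau}\ge\frac{2\kappa}{\tau}.$$

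Also $\chi''=-1/\tau$ on $(\tau,2\tau)$ and $\chi''=0$ elsewhere. Thus $E$ is concave and $E+\frac12\Psi$ is convex.

Let $D(a,b)=\Psi(a)-\Psi(b)-\nabla\Psi(b)^T(a-b)$, and let $\nu^\star$ minimize $J$ on $\mathcal C$. In the implementation, $d^k$ is formed from the computed vector $\hat\nu^k$, with $\hat\nu^0=0$. Write $\nu^{k+1}=\nu(d^k)$ for the exact solution. Its optimality and the two properties of $E$ give

$$\begin{aligned}d^{kT}\nu^{k+1}+\Psi(\nu^{k+1})+D(\nu^\star,\nu^{k+1})&\le d^{kT}\nu^\star+\Psi(\nu^\star),\\E(\nu^{k+1})&\le E(\hat\nu^k)+\nabla E(\hat\nu^k)^T(\nu^{k+1}-\hat\nu^k),\\E(\hat\nu^k)+\nabla E(\hat\nu^k)^T(\nu^\star-\hat\nu^k)&\le E(\nu^\star)+\tfrac12D(\nu^\star,\hat\nu^k).\end{aligned}$$

Since $d^k=\mathbf 1+Zx+\nabla E(\hat\nu^k)$, adding these yields

$$J(\nu^{k+1})-J(\nu^\star)+D(\nu^\star,\nu^{k+1})\le\tfrac12D(\nu^\star,\hat\nu^k).$$

Replacing $\hat\nu^k$ by $\nu^k$ on the right causes a negligible error, and $D(\nu^\star,0)\le5K$. After $O(\log N)$ steps, the last exact solution $\nu$ has $J(\nu)-J(\nu^\star)\le1/4$. We return the last computed $u,v,\hat\nu$, and $\hat V(x)=\mathcal L(x,e(x),\hat\nu)$.

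When $\hat\nu_i\le\tau$, we have $\hat\nu_i(1+(Zx)_i)+e_i\chi(\hat\nu_i)=\hat\nu_i\bar d_i(x)$. So $\hat V(x)$, like each $d^k$, needs at most $(K+1)/\tau$ rows of $Z$. Since $N\le\gamma Nn$, the cost is as claimed.

*The inequalities (10).* For the returned pair, $r_i+v\le\tilde r_i\le r_i+v+\kappa$ and $\hat\nu=-\phi'(\tilde r)$. From $\hat\nu_i\le K+1<-\phi'(-2\eta)$ we get $\tilde r_i>-2\eta$, which gives the first inequality. The second follows from $\hat\nu_i\ge4-\tilde r_i$. For the third, $-t\phi'(t)\le4$ for all $t$, so up to negligible errors

$$\nu^Tr+Kv\le\nu^T(r+v\mathbf 1)\le\nu^T\tilde r\le4N .\qquad∎$$

#### A.3.2 Proof of Proposition 4

We use Talagrand's inequality [27]. If $F$ is convex and $\rho$-Lipschitz in the Euclidean norm, and $e$ has independent coordinates in $[0,\kappa]$, then

$$\Pr\big(|F(e)-\operatorname{median}F(e)|\ge t\big)\le4\exp\big(-t^2/(4\rho^2\kappa^2)\big).$$

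Fix $x$. The function $V(x,\cdot)$ is a maximum of affine functions with gradients $-\chi(\nu)$, $\nu\in\mathcal C$. Since $\chi(a)\le\min\{a,2\tau\}$, it is convex and $\rho$-Lipschitz with $\rho^2=2\tau K=500N/\gamma$.

For every fixed $x'$, the vector $e(x')$ is uniform on the cube. So the median of $V(x,e(x'))$ does not depend on $x'$. The probability of deviating from it by $\gamma N/2$ is at most

$$4\exp\big(-\gamma^3N/(8000\kappa^2)\big)\le4\exp\big(-n/(8000\kappa^2)\big).$$

There are $e^{\tilde O(n)}$ pairs $(x,x')$, including those with $x'=x$. A union bound applies for a suitable $\kappa$ with $1/\kappa=\tilde O(1)$. ∎

#### A.3.3 Proof of Proposition 5

*A uniform bound.* Let $\operatorname{dist}_i(y)$ be the distance from $1+(Zy)_i$ to $\xi_i+\kappa\mathbb Z$. Almost surely it is positive on $\Gamma$. We claim that with high probability, for all $y,y',y''\in\Gamma$,

$$\sum_i\min\Big\{1,\frac{|(Z(y'-y''))_i|}{\operatorname{dist}_i(y)}\Big\}\le\tilde O\big(\|Z(y'-y'')\|_1+n\big).\tag{17}$$

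For a fixed triple, the terms are independent and $\operatorname{dist}_i(y)$ is uniform on $[0,\kappa/2]$. Put $a=\min\{1,2|(Z(y'-y''))_i|/\kappa\}$. The $i$th term has mean $a(1+\ln(1/a))\le a(1+\ln N)+1/N$. A sum $Y$ of independent variables in $[0,1]$ exceeds $2\,\mathbb EY+t$ with probability at most $e^{-t}$. A union bound with $t=\tilde O(n)$ proves (17).

*The refresh rule.* To *refresh* row $i$ at time $t$ is to compute $(Zx^t)_i$ and store $\bar d_i(x^t)$ and the margin $b_i=\operatorname{dist}_i(x^t)$. All rows are refreshed at time $0$. Let $l=1+\lfloor\log_2T\rfloor$. At time $t$, for every $k$ with $2^k\mid t$, consider the vector

$$a^{t,k}=Z(x^t-x^{t-2^k})/b,$$

using the margins stored after time $t-1$. Refresh exactly the rows with $|a_i^{t,k}|\ge1/(4l)$ for some such $k$.

Suppose that, after time $t$, row $i$ was last refreshed at $s<t$. The interval $[s,t]$ splits into at most $2l$ dyadic intervals, each of which passed the test with the current $b_i$. So $|(Z(x^t-x^s))_i|<b_i/2$. The stored rounded value is therefore correct, and $b_i\ge\frac23\operatorname{dist}_i(x^t)$. Applying this at time $t-1$, and using (17) and $n\le\gamma\Lambda$, we get

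$$\sum_i\min\{1,|a_i^{t,k}|\}\le R_k,\qquad R_k=\tilde O(2^k\gamma\Lambda).\tag{18}$$

*Finding the rows.* We use hashing as in [28]. For each $k$, keep $\tilde O(1)$ independent tables. A table assigns each row independently to one of $\lceil64lR_k\rceil$ buckets and stores the sum of $Z_i/b_i$ over each bucket. All bucket sums of $a^{t,k}$ can then be computed in $\tilde O(nR_k)$ operations.

Fix $i$ and a table. By (18) and Markov's inequality, with probability at least $3/4$ the other rows in the bucket of $i$ have $\sum\min\{1,|a_{i'}^{t,k}|\}<1/(16l)$. The bucket sum is then within $1/(16l)$ of $a_i^{t,k}$. With high probability, the same holds for the median over the tables.

Evaluate exactly every row whose median is at least $1/(8l)$ in absolute value, and apply the refresh rule to those rows. They include all rows that the rule requires, and by (18) there are at most $16lR_k$ of them. A refresh updates all the tables in $\tilde O(n)$ operations.

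To account for adaptivity, consider the run in which the refresh rule is applied by brute force. Its vectors $a^{t,k}$ do not depend on the hashing, so a union bound shows that all medians are accurate along it. On that event the actual run coincides with it.

Initialization and the scans of the $N$ medians cost $\tilde O(nN)$ in total. The remaining cost is $\sum_k(T/2^k)\,\tilde O(nR_k)=\tilde O(\gamma\Lambda n^2)$. ∎

### A.4 The network subroutines

#### A.4.1 Proof of Proposition 1

Let $w^*$ be a minimizer with $\|w^*\|_\infty\le R$, where $R\ge1$ is moderate. Start at $w=0$. At the current $w\in\mathcal W$, put $G_j(t)=H_j(w_j+t)-H_j(w_j)$. For a small inverse moderate $\theta$, let $\hat G_j$ interpolate $G_j$ linearly at $0,\pm\theta,\pm2\theta,\pm4\theta,\dots$, continued until the nodes first exceed $R+\|w\|_\infty$.

Convexity gives $\hat G_j\ge G_j$. If $\theta\le|t|\le R+\|w\|_\infty$, there is a node $b$ between $t/2$ and $t$, and

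$$\hat G_j(t/2)\le\frac{t}{2b}G_j(b)\le\frac12G_j(t).$$

For $|t|<\theta$, both ends are negligible. Apply this to the coordinates of $w^*-w$. Adding to $w$ a minimizer of $\sum_j\hat G_j$ over $\mathcal W$ then halves the optimality gap, up to a negligible error. So $O(\log(mU/\epsilon))$ rounds suffice. Each multiplies $R+\|w\|_\infty$ by at most $4$, so all numbers stay moderate.

To minimize $\sum_j\hat G_j$, use one variable for each linear piece. It lies between $0$ and the length of the piece, and its cost is the slope in the direction away from $0$. The $j$th coordinate is the signed sum of its variables. This replaces edge $j$ by parallel edges for a cycle space, or by a path for a cut space, oriented according to the signs. Row $j$ of $A$ is assigned to one positive piece.

We obtain a program $\min\{c^Tw:w\in\mathcal W_1,\ 0\le w\le h\}$ with $\mathcal W_1$ admissible. Negligible errors in its costs, bounds or objective have a negligible effect on the round. In particular, values of $H_j$ are needed only approximately.

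For (a), round $c$, and round $h$ upward, to a fine grid. For a cycle space, the program is a minimum cost circulation problem. For a cut space, it is the dual of a minimum cost flow problem and is solved by the optimal potentials.

For (b), append a coordinate $w_0\in[0,2]$ with a large moderate cost $M$, and let

$$\mathcal W'=\{(w+w_0h/2,\ w_0):\ w\in\mathcal W_1,\ w_0\in\mathbb R\}.$$

This space is admissible and contains the center $(h/2,1)$ of the box. The minimum does not increase, so a feasible point within $1$ of it has $w_0\le(1+\sum_j|c_j|h_j)/M$, which is negligible. Subtracting $w_0h/2$ gives a point of $\mathcal W_1$ with negligible errors in cost and bounds. ∎

#### A.4.2 Proof of Proposition 2

We have $\|S\Delta\|_1=\sum_j\omega_j|\Delta_j|$, where $\omega_j=1/w_j+1/(h_j-w_j)$. Identifying one vertex from each component changes neither network space, so assume that the graph is connected.

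*Cycle space.* Regard the $\omega_j$ as edge lengths. We use the following decomposition [29, 30]. For any $\rho>0$, a graph can be randomly partitioned in nearly linear time into clusters, each with a center and a spanning tree of radius at most $\rho$. Edge $j$ is cut with probability $O(\omega_j\log m/\rho)$.

Take radii $\rho_k=2^k\rho_0$, from $\rho_0=\frac12\min_j\omega_j$ up to the first radius exceeding $\sum_j\omega_j$. There are $\tilde O(1)$ levels. The top cluster is the whole graph, with any center and spanning tree. Obtain level $k$ by decomposing each cluster of level $k+1$ with radius $\rho_k$. Level $0$ consists of single vertices.

For a vertex $a$, let $W_a$ be the unit flow from $a$ through the centers of its successive clusters to the top center. Each leg follows the tree of the larger cluster. Define

$$P\Delta=\sum_a(B^T\Delta)_aW_a .$$

Then $P\mathcal M=0$ and $B^TP\Delta=B^T\Delta$. The entries of $P$ are $\tilde O(1)$, and subtree sums apply $P$ in linear time per level.

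If edge $j=(a,b)$ is first cut when level $k$ is formed, the two routes agree from the center of level $k+1$ onward. So $W_a-W_b$ has length at most $8\rho_k$. The expected length of the $j$th column of $P$ is therefore at most

$$\sum_k8\rho_k\cdot O(\omega_j\log m/\rho_k)=\tilde O(\omega_j).$$

The triangle inequality gives the claim.

*Cut space.* Regard the $\omega_j$ as capacities and put $\Omega=\operatorname{diag}(\omega)$. Their ratios are $m^{O(1)}$. For such capacities, [23] constructs an oblivious routing, that is, a linear map $R$ with

$$B^TRB^T=B^T,\qquad\|\Omega^{-1}RB^T\Omega\|_{\infty\to\infty}\le m^{o(1)} .$$

Constructing $R$, and applying $R$ or $R^T$, take $m^{1+o(1)}$ operations. The construction succeeds with high probability, and we include its failure in the union bound of Theorem 1.

Put $P=I-BR^T$. Then $P\Delta-\Delta\in\operatorname{range}B$, and $PB=0$ by transposing the first relation. Transposing the second gives $\|\Omega P\Delta\|_1\le m^{o(1)}\|\Omega\Delta\|_1$, which also shows that $P$ is moderate. ∎
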